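# SUPERREFLEXIVITY AND THE OPTIMALITY OF THE DAMPED NEWTON METHOD UNDER WEAK SMOOTHNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving an operator equation in a Banach space when the derivative is bounded and uniformly invertible on a large ball, but the initial residual is large. The damped Newton method needs $O(h)$ steps, where $h$ is the normalized ratio of this residual to the distance over which linearization is reliable. We show that the geometry of the space decides whether this can be improved. In a superreflexive space, a Newton-like method with reflected auxiliary points needs only $O(h^{1-\delta})$ evaluations, where $\delta>0$ depends on the space and the condition number. This holds under an ω-condition and allows a small Lipschitz nondifferentiable term. If the space is not superreflexive, then on suitable finite-dimensional subspaces every method needs order $h$ evaluations for smooth equations of condition number at most 26, even with randomization and derivatives of all orders. For a larger fixed condition number, the same holds on $c_0$, $\ell^1$, $C[0,1]$ and $L^1[0,1]$ themselves. In $\ell^2$, for condition number $1+\varepsilon$ with $\varepsilon$ small, the optimal cost lies between two powers of $h$ whose exponents are constant multiples of $\varepsilon$.

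2020 *Mathematics Subject Classification.* 65J15, 49M15, 46B07, 65Y20.

*Key words and phrases.* Newton-like method, semilocal convergence, superreflexive space, evaluation complexity, nondifferentiable term.

## 1. Introduction

Let $F$ and $G$ map an open convex subset $D$ of a real Banach space $X\ne\{0\}$ into a real Banach space $Y$, and let $F$ have the Fréchet derivative $F'_x$ at each $x\in D$. We write $B_r(x)$ for the open ball of radius $r$ about $x$. Our subject is the equation

$$F(x)+G(x)=0. \tag{1.1}$$

For $G=0$, the basic iteration is Newton's:

$$x_{n+1}=x_n-(F'_{x_n})^{-1}F(x_n). \tag{1.2}$$

Bartle [3] took the derivative at an auxiliary point $z_n$, and Vijesh and Subrahmanyam [22] combined the derivatives at $x_n$ and $z_n$. Argyros and Hilout [2] treated (1.1) with an approximation $A(x)$ of $F'_x$. Sahu, Singh and Zhao [19] united these ideas in the iteration

$$x_{n+1}=x_n-\big(\lambda A(x_n)+(1-\lambda)A(z_n)\big)^{-1}\big(F(x_n)+G(x_n)\big) \tag{1.3}$$

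and proved its semilocal convergence under ω-type conditions.

Such theorems require small data: the inverted operators must stay within reach of the Banach lemma around $A(x_0)$. This leaves two questions. What does weak smoothness cost when the data are not small? Can a good choice of auxiliary points reduce that cost?

To make the questions precise, fix $\nu\in(0,1]$ throughout. For $\kappa,h\ge1$, let $\mathcal F_X(\kappa,h)$ be the class of differentiable operators $F:B_{20\kappa}(0)\to X$ with invertible derivatives such that

$$\|F(0)\|\le1,\quad \|(F'_x)^{-1}\|\le1,\quad \|F'_x\|\le\kappa,\quad \|F'_x-F'_y\|\le(h\|x-y\|)^\nu. \tag{1.4}$$

Thus $\kappa$ bounds the condition number, and for $\nu=1$ the number $h$ is the Kantorovich–Mysovskikh parameter.

A *method* selects points of the ball one after another. At each point it learns the value of $F$ and all derivatives that exist there. Its choices may depend on earlier answers and on a random seed, provided that for each $F$ the points are Borel random vectors. Let $N_X(\kappa,h)$ be the least $N$ for which some method, for every $F\in\mathcal F_X(\kappa,h)$ and with probability at least $1/2$, has a point with $\|F(x)\|\le1/h$ among its first $N$ points. Put

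$$N_X^*(\kappa,h)=\sup\{N_E(\kappa,h):E\subseteq X\text{ is a finite-dimensional subspace}\}.$$

A Newton step damped to a predicted decrease of $4^{-1/\nu}/h$ achieves at least three quarters of that decrease. Hence the damped Newton method costs $O(h)$ in every Banach space. For bounds of this type, see Nesterov [14] and Polyak and Tremba [18]. Lower bounds in Euclidean spaces are given by Yudin and Gasnikov [23] for methods of Gauss–Newton type, and by Jang and Ryu [10] for fixed point methods with higher derivatives. We know of no earlier $o(h)$ bound for (1.4) in infinite dimensions.

Our main result (Corollary 4.3) is the following alternative, valid for each fixed $\kappa\ge26$:

$$\begin{cases}N_X^*(\kappa,h)=O(h^{1-\delta})\ \text{for some }\delta>0,&\text{if $X$ is superreflexive},\\ N_X^*(\kappa,h)\asymp h,&\text{otherwise}.\end{cases}$$

The upper bound comes from a semilocal theorem for (1.1), Theorem 3.1. It applies on $X$ itself and for every $\kappa$. Thus the damped Newton bound can be beaten by a power of $h$ in Hilbert spaces and in $L^p$, $1<p<\infty$. In $C[0,1]$ and $L^1[0,1]$, once $\kappa$ exceeds a fixed constant, its order cannot be improved at all (Theorem 4.2). In particular, no rule for $\lambda$, $z_n$ or damping in (1.3) with $A=F'$ improves it there. Theorem 5.2 shows that a positive power of $h$ is unavoidable even in $\ell^2$, and determines the order of the exponent as $\kappa\to1$.

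Several ingredients come from elsewhere. Our reflection is the secant predictor of continuation methods [1]. Its analysis rests on the approximate linearity of Lipschitz curves in superreflexive spaces; see Bates, Johnson, Lindenstrauss, Preiss and Schechtman [4]. The lower bounds hide a chain of coordinates, as in [13, 8]. The chain in Section 4 is a smoothed form of Pitman's transform [17] and of the box-ball rule of Takahashi and Satsuma [21]. We place it in the spaces of Brunel and Sucheston [7], which Ostrovskii and Randrianantoanina [15] used for metric embeddings. Section 5 composes slow planar rotations, as did Matoušková [12]. Metric characterizations of superreflexivity go back to Bourgain [6], and a link between uniform convexity and rates in online convex optimization appears in [20].

## 2. Preliminaries

A space is *finitely representable* in $X$ if each of its finite-dimensional subspaces embeds in $X$ with distortion arbitrarily close to 1. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive. We begin with three known results.

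**Lemma 2.1** (John [11]). *Let $T:B_R(x_0)\to Y$ be an $L$-Lipschitz local homeomorphism with $\liminf_{u\to x}\|T(u)-T(x)\|/\|u-x\|\ge1/b$ at every $x$. Then $T$ has a $b$-Lipschitz right inverse $\Psi:B_{R/b}(T(x_0))\to B_R(x_0)$ such that $\Psi(T(x))=x$ whenever $\|x-x_0\|<R/(bL)$.*

**Lemma 2.2** (Pisier [16]). *If $X$ is superreflexive, there are $p\ge2$, $\gamma\in(0,1]$ and an equivalent norm $|\cdot|\le\|\cdot\|$ such that*

$$\Big|\frac{u+v}2\Big|^p+\gamma\Big\|\frac{u-v}2\Big\|^p\le\frac{|u|^p+|v|^p}2\quad\text{for all }u,v\in X. \tag{2.1}$$

With $\gamma=0$, inequality (2.1) holds in every Banach space.

**Lemma 2.3** (Brunel and Sucheston [7]; see also [15, Section 2]). *If $X$ is not superreflexive, some Banach space finitely representable in $X$ has a subadditive, spreading invariant basis $(d_i)$. That is,*

$$\Big\|\sum a_id_{\pi(i)}\Big\|\le\Big\|\sum a_id_i\Big\|$$

*for all finitely supported $(a_i)$ and all nondecreasing $\pi:\mathbb N\to\mathbb N$, with equality when $\pi$ is strictly increasing.*

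Let $c_{00}$ be the space of finitely supported real sequences on $\mathbb Z$, with unit vectors $e_k$, and let $E_M=\operatorname{span}\{e_1,\dots,e_M\}$. Intervals of indices are intervals of integers. We call a norm on $c_{00}$ *admissible* if $\|e_0\|=1$ and

$$\|x\circ\tau\|\le\|x\| \tag{2.2}$$

for every nondecreasing $\tau:\mathbb Z\to\mathbb Z$ that is unbounded in both directions. Examples are $\max|x_k|$ and the variation norm $\frac12\sum|x_{k+1}-x_k|$.

For an admissible norm, shifts are isometries and the indicator of a nonempty finite interval has norm 1. Deleting or repeating terms does not increase the norm. In particular, $\max|x_k|\le\|x\|$. We say that $x$ is *quiet* on an interval $W$ if $|x_i-x_j|<1$ for all $i,j\in W$.

**Lemma 2.4.** *If $X$ is not superreflexive, there is an admissible norm with the following properties:*

(a) *every $E_M$ embeds in $X$ with distortion at most $1.01$;*

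(b) *for each $R>0$ there is $m_0\in\mathbb N$ such that a vector of norm at most $R$ is quiet on all but at most $m_0$ members of any family of disjoint intervals.*

*Proof.* With $(d_i)$ from Lemma 2.3, put

$$\|x\|=\Big\|\sum_k(x_k-x_{k-1})d_{k+l}\Big\|\Big/\|d_1-d_2\|,$$

where $l$ is any sufficiently large integer. The increments of $x\circ\tau$ are sums of increments of $x$ over consecutive, possibly empty, blocks. So this norm is admissible, and the resulting space is finitely representable in $X$.

Put $\lambda_m=\|e_1+e_3+\dots+e_{2m-1}\|$. Suppose that $\lambda=\sup_m\lambda_m$ is finite. Then every 0–1 sequence has norm at most $\lambda$, so $\max|x_k|\le\|x\|\le2\lambda\max|x_k|$. By James's theorem [9], a space isomorphic to $c_0$ contains almost isometric copies of $c_0$. Hence every finite-dimensional space embeds almost isometrically in $X$. In this case we replace the norm by the variation norm, for which $\lambda_m=m$. We may therefore assume that (a) holds and that $(\lambda_m)$ is unbounded.

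Choose $m$ with $\lambda_m>2R+1$, and cover $[-R,R]^2$ by finitely many squares of side $1/(2m)$. Let $\|x\|\le R$. Each interval on which $x$ is not quiet supplies a pair $(x_i,x_j)$ with $i<j$ and $|x_i-x_j|\ge1$. If there are sufficiently many disjoint such intervals, then $m$ of these pairs lie in one square. Let $(s,t)$ be one of them.

The subsequence formed by the $m$ pairs has norm at most $R$. It is within distance 1 of $(s,t,\dots,s,t)$. Subtracting $(t,t,\dots,t)$ gives $|s-t|\lambda_m\le2R+1$, a contradiction. □

**Lemma 2.5.** *Let $g$ be a $[0,1]$-valued function on the nonempty finite intervals. Suppose that $g$ is nonincreasing under inclusion and vanishes on all sufficiently long intervals. Then, for every admissible norm, the operator*

$$(P_g\xi)_k=\xi_k+\sum_{j\ge k}g([k,j])(\xi_{j+1}-\xi_j) \tag{2.3}$$

*has norm at most 1. So does its mirror image, obtained by reversing the order of $\mathbb Z$.*

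*Proof.* For $0<t<1$, put $\tau_t(k)=\min\{j\ge k:g([k,j])\le t\}$. This function is nondecreasing, and $\tau_t(k)-k$ is bounded uniformly in $t$ and $k$. Since $P_g\xi=\int_0^1\xi\circ\tau_t\,dt$, the bound follows from (2.2). The mirror image is treated in the same way. □

In the next lemma, being quiet on $W$ may stand for any Borel condition on points of $D$.

**Lemma 2.6.** *For $N,m_0\in\mathbb N$ there is $M\in\mathbb N$ with the following property. Let $\mathcal I$ be $\{1,\dots,M\}$ or $\mathbb N$. For each tuple $\mathbf i=(1=i_1<\dots<i_{2N+1})$ in $\mathcal I$, let $F_{\mathbf i}$ be a $C^\infty$ operator on $D$. Assume:*

- ($\mathcal Q1$) *If $1\le j\le N$, two tuples have the same first $2j+1$ entries, and all their entries from the $2j$-th on lie in an interval $W$, then their operators coincide near every point that is quiet on $W$.*
- ($\mathcal Q2$) *If $\mathcal I$ is finite, each point is quiet on all but at most $m_0$ members of any family of disjoint intervals. If $\mathcal I=\mathbb N$, each point is quiet on $[m,\infty)$ for all large $m$.*

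*Then for every method there is $\mathbf i$ such that, with probability at least $3/4$, each of its first $N$ points for $F_{\mathbf i}$ is quiet on an interval containing $i_{2N}$ and $i_{2N+1}$.*

*Proof.* Put $w_N=0$, $w_{j-1}=4Nm_0(w_j+2)$, $M=w_0+1$ and $W_0=\mathcal I\setminus\{1\}$. We fix the entries two at a time.

After stage $j$ we shall have entries $i_1,\dots,i_{2j+1}$ and an interval $W_j$ to their right, of length $w_j$ (infinite if $\mathcal I=\mathbb N$). We shall also have an event $\Omega_j$ of probability at least $1-j/(4N)$. On $\Omega_j$, the first $j$ points and answers, and therefore the next point, will be the same for all completions of the tuple in $W_j$. For $j=0$, take the sure event.

At stage $j$, let $x$ be the $j$-th point for one fixed completion in $W_{j-1}$. There is an interval $W\subseteq W_{j-1}$ on which $x$ is quiet with probability at least $1-1/(4N)$. In the finite case, divide $W_{j-1}$ into $4Nm_0$ equal intervals and take expectations in ($\mathcal Q2$). In the infinite case, take a sufficiently remote tail.

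Let $i_{2j},i_{2j+1}$ be the first two elements of $W$, and let $W_j$ be the rest of $W$. Let $\Omega_j$ be the part of $\Omega_{j-1}$ on which $x$ is quiet on $W$. By ($\mathcal Q1$), the $j$-th answer on $\Omega_j$ is the same for all completions in $W_j$. This completes the stage, and $\Omega_N$ is the required event. □

We shall use the following scaling. Suppose that $F:X\to X$ satisfies $\|F(0)\|=a>0$, $\|(F'_x)^{-1}\|\le\beta$ and $\beta\|F'_x\|\le\kappa_0$, and that $F'$ is $K$-Lipschitz. Since $\min\{2\kappa_0,t\}\le2\kappa_0t^\nu$ for $t\ge0$,

$$a^{-1}F(\beta a\,\cdot)\in\mathcal F_X(\kappa,h)\quad\text{whenever }\kappa\ge\kappa_0\text{ and }h\ge(2\kappa_0)^{1/\nu}\beta^2Ka. \tag{2.4}$$

A method for the scaled operator evaluates $F$ only in $B_{20\kappa\beta a}(0)$.

## 3. Convergence analysis

Put $T=F+G$, and let $A(x)$ be an invertible approximation of $F'_x$. A *Newton-like step towards* $y\in Y$ replaces $x$ by

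$$x^+=x-A(x)^{-1}(T(x)-y). \tag{3.1}$$

Fix $\sigma>0$ and $k\in\mathbb N$. The following recursive procedure $S(x,y,y')$ turns an approximate solution $x$ of $T(\cdot)=y$ into one of $T(\cdot)=y'$. We call $s=\|y'-y\|$ the *length* of the call.

1. If $s\le\sigma$, make $k$ steps (3.1) towards $y'$ from $x$ and return the result. We call this a *correction*.
2. Otherwise put $\bar y=(y+y')/2$, compute $u=S(x,y,\bar y)$, and form the *reflected point* $z=2u-x$.
3. If $\|T(z)-y'\|\le s/8$, return $S(z,T(z),y')$. If not, return $S(u,\bar y,y')$.

The procedure does not use the constants or the auxiliary norm in (2.1).

**Theorem 3.1.** *Let $X$ satisfy (2.1) with $p\ge2$, $0\le\gamma\le1$ and a norm $|\cdot|\le\|\cdot\|$. Let $x_0\in D$, and let $\omega$ be nondecreasing. Assume that for all $x,y\in D$:*

- ($\mathcal C1$) $\|T(x_0)\|\le\eta$;
- ($\mathcal C2$) $A(x):X\to Y$ *is a linear isomorphism and* $\|A(x)^{-1}\|\le\beta$;
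- ($\mathcal C3$) $\|F'_x-F'_y\|\le\omega(\|x-y\|)$;
- ($\mathcal C4$) $\|F'_x-A(x)\|\le l_1$;
- ($\mathcal C5$) $\|G(x)-G(y)\|\le l_2\|x-y\|$;
- ($\mathcal C6$) $\|T(x)-T(y)\|\le L\|x-y\|$.

*Let $r>0$ satisfy $q=\beta(\omega(r)+l_1+l_2)<1$, choose $k\in\mathbb N$ with $q^k\le1/2$, and put*

$$b=\frac\beta{1-q},\quad\kappa=bL,\quad\sigma=\frac r{2\beta},\quad H=\frac\eta\sigma,\quad\delta=\frac\gamma{6(16\kappa)^p}. \tag{3.2}$$

*Suppose that $H\ge1$ and $B_{10\kappa b\eta}(x_0)\subseteq D$. Then:*

(a) *The call $S(x_0,T(x_0),0)$ is well defined and returns a point $\bar x_0$ with $\|T(\bar x_0)\|\le\sigma$. It uses at most $6H^{1-\delta}$ corrections and at most that many reflected points.*

(b) *Equation (1.1) has exactly one solution $x^*$ in $B_{10b\eta}(x_0)$. The iterates $\bar x_n$ of (3.1) towards $0$, started at $\bar x_0$, satisfy $\|\bar x_n-x^*\|\le b\sigma q^n$.*

*Proof.* **Step 1.** *Local inversion.*

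On the part of $D$ within distance $r$ of $x$, the operator $T-A(x)$ is $(q/\beta)$-Lipschitz. By the contraction principle, $T$ is a local homeomorphism, and locally $\|u-v\|\le b\|T(u)-T(v)\|$. In particular $\kappa\ge1$. If $\|T(x)-y\|\le2\sigma$, then the step (3.1) has length at most $r$, and

$$\|T(x^+)-y\|\le q\|T(x)-y\|\quad\text{provided that }x^+\in D. \tag{3.3}$$

Apply Lemma 2.1 with $R=10\kappa b\eta$, and put $B^*=B_{10b\eta}(x_0)$. For $x\in B^*$ and $\|y\|\le\eta$ we obtain

$$\|x-\Psi(y)\|\le b\|T(x)-y\|,\qquad\|\Psi(y)-x_0\|\le2b\eta. \tag{3.4}$$

**Step 2.** *The procedure is well defined.*

Call $S(x,y,y')$ *regular* if $x\in B^*$, $\|T(x)-y\|\le\sigma$ and $\|y'\|+s\le\eta$. The initial call is regular. We claim that a regular call stays in $B^*$, has only regular subcalls, and returns a point $x'$ with $\|T(x')-y'\|\le\sigma$. We use induction on the least integer $d\ge0$ with $s\le2^d\sigma$.

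If $d=0$, then $\|T(x)-y'\|\le2\sigma$. By (3.4), every point of $B^*$ with such a residual lies within $4b\eta$ of $x_0$. A step from it has length at most $r\le2b\eta$, and so ends in $B^*$. Applying (3.3) $k$ times proves the claim.

If $d\ge1$, the first subcall is regular because $\|\bar y\|+s/2\le\|y'\|+s$. By (3.4), both $x$ and $u$ lie within $3b\eta$ of $x_0$. Hence $\|z-x_0\|\le9b\eta$. Either choice of the second subcall is therefore regular, with length at most $s/2$. This proves the claim.

The same induction shows that the number $n$ of corrections in the call satisfies $n\le2^d\le\max\{1,2s/\sigma\}$. The number of reflected points is $n-1$.

**Step 3.** *Counting the corrections.*

For a regular call with $t=s/\sigma\ge1$, put

$$v=\frac{|\Psi(y')-\Psi(y)|}{bs}\in[0,1].$$

We prove by induction on $d$ that

$$n\le(6-v^p)\,t^{1-\delta}. \tag{3.5}$$

Since $\delta\le1/(1536\kappa^2)$, we have $(48\kappa)^\delta\le e^{1/32}<4/3$. For $t\le48\kappa$, it follows that $n\le2t\le5t^{1-\delta}$. Now let $t>48\kappa$.

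Suppose first that $z$ is accepted. The second subcall has length at most $s/8$. If its length is below $\sigma$, it uses only one correction. In either case the induction hypothesis gives

$$n\le6(t/2)^{1-\delta}+6(t/8)^{1-\delta}\le6\cdot\tfrac58\cdot8^\delta\,t^{1-\delta}\le5t^{1-\delta}.$$

Suppose next that $z$ is rejected. Put $a_1=\Psi(\bar y)-\Psi(y)$ and $a_2=\Psi(y')-\Psi(\bar y)$. By ($\mathcal C6$) and (3.4),

$$\frac s8<L\|z-\Psi(y')\|\le L\|a_1-a_2\|+3\kappa\sigma.$$

As $3\kappa\sigma<s/16$, we get $\|a_1-a_2\|/(bs)>1/(16\kappa)$. The two subcalls have length $s/2$ and parameters $v_i=2|a_i|/(bs)$. Inequality (2.1), applied to $2a_1/(bs)$ and $2a_2/(bs)$, yields

$$\frac{v_1^p+v_2^p}2\ge v^p+6\delta.$$

Consequently,

$$n\le(12-v_1^p-v_2^p)(t/2)^{1-\delta}\le2^\delta(1-\delta)(6-v^p)\,t^{1-\delta}.$$

Since $2^\delta(1-\delta)\le1$, this proves (3.5). Assertion (a) follows, the case of an initial length below $\sigma$ being immediate.

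For (b), put $x^*=\Psi(0)$. By (3.4) it lies in $B^*$ and is the only zero of $T$ there. As in Step 2, the iterates $\bar x_n$ remain in $B^*$. The estimate follows from (3.3) and (3.4). □

**Corollary 3.2.** *There is $C$, depending only on $\nu$, such that $N_X(\kappa,h)$ and $N_X^*(\kappa,h)$ are at most $Ch$ for every Banach space $X$. If $X$ is superreflexive, with $p$ and $\gamma$ as in Lemma 2.2, both are at most*

$$Ch^{1-\delta},\qquad\delta=\frac\gamma{6(22\kappa)^p}>0.$$

*Proof.* Apply Theorem 3.1 with $A=F'$, $G=0$, $\eta=\beta=1$, $L=\kappa$ and $r=4^{-1/\nu}/h$. Then $q=1/4$, $k=1$, $b=4/3$, $\sigma<1/h$ and $H=2\cdot4^{1/\nu}h$. The required radius is $160\kappa/9<20\kappa$. Subspaces inherit (2.1) with the same constants. □

## 4. Optimality analysis

Fix $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,1]$, $0\le\chi'\le1$ and $\chi(s)\ge s-2$. Put

$$f(s)=\int_0^s\big(1-e^{-\chi(t)}\big)\,dt.$$

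Then $f=0$ on $(-\infty,1]$ and $f(s)\ge s-3$. For $n\ge2$, define $y=\Phi(x)$ on $E_{n+1}$ by

$$y_{n+1}=x_{n+1},\qquad y_k=x_k-f(x_{k-1}-y_{k+1})\quad(k=n,\dots,1), \tag{4.1}$$

where $x_0=0$. Read in the order $k=1,\dots,n$, the same equations determine $x$ from $y$. Thus $\Phi$ is a $C^\infty$ diffeomorphism, and $\Phi(0)=0$. The essential point is that the constants in the next lemma depend on neither $n$ nor the norm.

**Lemma 4.1.** *For every admissible norm, the following hold:*

(a) *$\Phi$ and $\Phi^{-1}$ are 3-Lipschitz.*

(b) *$\Phi'$ is 16-Lipschitz.*

(c) *Let $1\le k\le n$. On the set of $x$ that are quiet on $[k,n+1]$, the vector $\Phi(x)-x$ lies in $E_k$ and depends only on $x_1,\dots,x_{k+1}$.*

(d) *If $|x_n-x_{n+1}|<1$, then $\|\Phi(x)-6ne_1\|\ge n/2$.*

*Proof.* (a) Put $p_k=f'(x_{k-1}-y_{k+1})\in[0,1]$ for $1\le k\le n$, and $p_k=0$ for all other $k$. The relation $v=\Phi'_xu$ reads

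$$v_k=u_k-p_k(u_{k-1}-v_{k+1})\quad(k\in\mathbb Z).$$

With $w_k=v_k+u_{k-1}$ and $\xi_k=u_k+u_{k-1}$, it becomes $w_k=(1-p_k)\xi_k+p_kw_{k+1}$. Hence

$$v_k=(P_g\xi)_k-u_{k-1},\qquad g(W)=\prod_{i\in W}p_i. \tag{4.2}$$

Since $\|\xi\|\le2\|u\|$, Lemma 2.5 gives $\|v\|\le3\|u\|$.

In the other direction, $\tilde w_k=u_k+v_{k+1}$ satisfies

$$\tilde w_k=(1-p_k)(v_k+v_{k+1})+p_k\tilde w_{k-1}.$$

The mirror image in Lemma 2.5 gives $\|u\|\le3\|v\|$. Integration along segments proves (a).

(b) Let $x$ move along a line with speed at most $1/4$, and denote derivatives along this motion by a dot. By (a), each number $x_{k-1}-y_{k+1}$ moves with speed at most 1. Therefore $q_k=1-p_k$ satisfies $|\dot q_k|\le q_k$. Put

$$g_1(W)=\sum_{i\in W}q_i\prod_{l\in W\setminus\{i\}}p_l,\qquad g_\pm=g+\tfrac12(g_1\pm\dot g).$$

Then $|\dot g|\le g_1$, so $g_\pm\ge0$. Both $g_+$ and $g_-$ equal 1 on the empty interval and vanish on intervals with at least $n+2$ elements.

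When an index $i$ is adjoined to $W$, the quantities $g$, $g_1$ and $\dot g$ change by

$$-q_ig,\qquad q_i(g-g_1),\qquad-q_i\dot g-\dot q_ig,$$

respectively. The last change has absolute value at most $q_i(g+g_1)$. Thus $g_\pm$ changes by at most

$$-q_ig+\tfrac12q_i(g-g_1)+\tfrac12q_i(g+g_1)=0.$$

So Lemma 2.5 applies to $g_+$ and $g_-$. By (2.3), the derivative of $P_g$ is $P_{g_+}-P_{g_-}$, which has norm at most 2. By (4.2), the derivative of $\Phi'_x$ along the motion has norm at most 4. This proves (b).

(c) Downward induction in (4.1) gives $y_j=x_j$ for $j\ge k+1$. The remaining equations involve only $x_1,\dots,x_{k+1}$.

(d) The point $x^*=\Phi^{-1}(6ne_1)$ satisfies $x_1^*=6n$, $x_k^*=f(x_{k-1}^*)$ for $2\le k\le n$, and $x_{n+1}^*=0$. Hence $x_n^*-x_{n+1}^*\ge3n+3$. If $|x_n-x_{n+1}|<1$, then one of the last two coordinates of $x-x^*$ has absolute value at least $3n/2$. Now use (a). □

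**Theorem 4.2.** (a) *There is $c>0$, depending only on $\nu$, such that every Banach space $X$ that is not superreflexive satisfies*

$$N_X^*(\kappa,h)\ge ch\quad\text{for all }\kappa\ge26,\ h\ge1.$$

(b) *Suppose that $X$ has a complemented subspace isomorphic to $c_0$ or $\ell^1$, as do $C[0,1]$ and $L^1[0,1]$. Then there are $\kappa_0=\kappa_0(X)$ and $c=c(X,\nu)>0$ such that $N_X(\kappa,h)\ge ch$ for all $\kappa\ge\kappa_0$ and $h\ge1$.*

*Both bounds hold already for $C^\infty$ operators.*

*Proof.* **Step 1.** *The operators.*

Fix $N\in\mathbb N$ and put $n=2N$. Given an admissible norm, let $Z$ be either $E_M$ or the completion of $\bigcup_ME_M$. For a tuple $\mathbf i$ as in Lemma 2.6, put $i_0=0$. Define $Q:Z\to E_{n+1}$ and $J:E_{n+1}\to Z$ by

$$(Qx)_k=x_{i_k},\qquad(J\xi)_i=\xi_k\ \text{ for }i_{k-1}<i\le i_k\qquad(1\le k\le n+1),$$

all other coordinates being zero. By (2.2), $\|Q\|\le1$ and $\|J\|\le1$. Also $QJ=I$ and $Qe_1=e_1$. Put

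$$F_{\mathbf i}(x)=x+J\big(\Phi(Qx)-Qx\big)-6ne_1.$$

Its derivative is $I-JQ+J\Phi'_{Qx}Q$, with inverse $I-JQ+J(\Phi'_{Qx})^{-1}Q$. By Lemma 4.1, both have norm at most 5, and the derivative is 16-Lipschitz.

Lemma 4.1(c) with $k=2j$ gives ($\mathcal Q1$). Since $QF_{\mathbf i}(x)=\Phi(Qx)-6ne_1$, Lemma 4.1(d) gives

$$\|F_{\mathbf i}(x)\|\ge\frac n2=\frac1{12}\|F_{\mathbf i}(0)\| \tag{4.3}$$

whenever $x$ is quiet on an interval containing $i_{2N}$ and $i_{2N+1}$.

**Step 2.** *Proof of* (a).

Take the norm of Lemma 2.4. Choose $m_0$ for the radius $R=660\kappa n$, and then choose $M$ by Lemma 2.6. Identify $Z=E_M$ with a subspace of $X$ so that $\|x\|\le\|x\|_X\le1.01\|x\|$.

In the norm of $X$, the derivative of $F_{\mathbf i}$ and its inverse are bounded by $5.05$, and the derivative is 17-Lipschitz. Since $5.05^2<26$, the scaling (2.4) puts all the $F_{\mathbf i}$ in $\mathcal F_Z(\kappa,h)$ whenever $h\ge C_\nu N$. Here $C_\nu>13$ depends only on $\nu$. The scaling is the same for all $\mathbf i$, and a method evaluates $F_{\mathbf i}$ only at points of norm less than $R$. Thus ($\mathcal Q2$) holds.

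By Lemma 2.6 and (4.3), for every method there is a tuple for which, with probability at least $3/4$, the first $N$ scaled residuals all exceed $1/13>1/h$. Taking $N=\lfloor h/C_\nu\rfloor$ gives $N_X^*(\kappa,h)\ge h/C_\nu$. For $h<C_\nu$ this inequality is trivial.

**Step 3.** *Proof of* (b).

Use the maximum norm or the variation norm, and let $Z$ be the completion. It is $c_0$ in the first case, and it is isomorphic to $\ell^1$ by taking differences in the second. Its elements tend to zero, so ($\mathcal Q2$) holds with $\mathcal I=\mathbb N$.

Write $X$, up to isomorphism, as $Z\oplus X_1$. Extend $F_{\mathbf i}$ by the identity on $X_1$, and call a point quiet when its $Z$-component is quiet. The bounds of Step 1 change only by factors depending on $X$. Lemma 2.6 and (2.4) finish the proof as in Step 2. □

The proof shows that order $h$ evaluations are needed even to reduce the residual by a suitable fixed factor. Combining Corollary 3.2 with Theorem 4.2(a), we obtain the main result.

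**Corollary 4.3.** *Let $X$ be a Banach space and let $\kappa\ge26$. The following are equivalent:*

(a) *$X$ is superreflexive;*

(b) *$N_X^*(\kappa,h)=O(h^{1-\delta})$ as $h\to\infty$, for some $\delta>0$;*

(c) *$\liminf_{h\to\infty}N_X^*(\kappa,h)/h=0$.*

*If these conditions fail, then $ch\le N_X^*(\kappa,h)\le Ch$, with positive constants depending only on $\nu$.*

## 5. Nearly isometric derivatives

We now show that the dependence on smoothness does not disappear in Hilbert space. The construction uses a planar map that turns slowly through a right angle and is rigid across both coordinate axes. In this section $|\cdot|$ is the Euclidean norm of the plane.

**Lemma 5.1.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/2$, there are $\Lambda\in[40,e^{C/\varepsilon}]$ and a $C^\infty$ map $\phi$ of the plane with the following properties, where $w=(u,v)$:*

(a) *$\phi(w)=w$ for $|w|\le10$, and $\phi(u,v)=(-v,u)$ for $|w|\ge\Lambda/2$;*

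(b) *the singular values of $\phi'$ lie in $[1-\varepsilon,1+\varepsilon]$, and $\phi'$ is 1-Lipschitz;*

(c) *if $|v|\le1$, then $\partial_v\phi$ is a unit vector orthogonal to $\partial_u\phi$, and likewise with $u$ and $v$ exchanged.*

*Proof.* Identify the plane with $\mathbb C$. Fix a smooth function $\Theta$ equal to 0 on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. For $0<t<1$, put

$$\theta(s)=\Theta(t\log(s/10)),\qquad\vartheta(s)=\theta(s)+\arctan(s\theta'(s)).$$

Then $\vartheta-\theta=O(t)$, and the $j$-th derivatives of $\theta$ and $\vartheta$ are $O(ts^{-j})$ for $j=1,2$. Define

$$\rho(w)=we^{i\theta(|w|)},\qquad\psi(u+iv)=ue^{i\theta(u)}+ive^{i\vartheta(u)}\quad(u>0).$$

We have $\partial_v\psi=ie^{i\vartheta(u)}$, while $\partial_u\psi$ is a real multiple of $e^{i\vartheta(u)}$. In the sector $|\arg w|\le\pi/5$, the derivatives of $\psi-\rho$ of order $j=0,1,2$ are $O(t|w|^{1-j})$.

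Let $\zeta$ be a fixed smooth function of $\arg w$, equal to 1 for $|\arg w|\le\pi/8$ and to 0 for $|\arg w|\ge\pi/5$. Put

$$\phi(w)=\rho(w)+\sum_{l=0}^3i^l\,[\zeta\cdot(\psi-\rho)](i^{-l}w).$$

Then (a) holds with $\Lambda=40e^{1/t}$. Outside the disc $|w|\le10$, the two strips in (c) lie in the sectors where $\phi(w)=i^l\psi(i^{-l}w)$. This gives (c). Finally, $\phi'(w)$ differs by $O(t)$ from the rotation through $\theta(|w|)$, and $\phi''=O(t)$. Taking $t$ to be a small absolute multiple of $\varepsilon$ gives (b). □

**Theorem 5.2.** *There are an absolute constant $c>0$ and constants $c_1,C_1>0$, depending only on $\nu$, such that*

$$c_1h^{c\varepsilon}\le N_{\ell^2}(1+\varepsilon,h)\le C_1\varepsilon^{-1}h^{100\varepsilon}\quad\text{for }0<\varepsilon\le\tfrac1{50},\ h\ge1.$$

*Moreover, $N_X^*(\kappa,h)\ge c_1h^{c\varepsilon}$ for every infinite-dimensional Banach space $X$ and every $\kappa\ge1+\varepsilon$.*

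*Proof.* **Step 1.** *A recursive construction.*

Take $\phi$ and $\Lambda$ from Lemma 5.1 for $\varepsilon/4$, and put $r_j=\Lambda^j$. We define $\Phi_j$ on Euclidean space of dimension $2^j$. Let $\Phi_0$ be the identity. To obtain $\Phi_{j+1}(x',x'')$, form $(\Phi_j(x'),\Phi_j(x''))$, let $u$ and $v$ be the first coordinates of its two halves, and replace $(u,v)$ by $r_j\phi((u,v)/r_j)$.

Write $n=2^j$, and let $u_j$ be the first coordinate of $\Phi_j$. We claim:

(i) If $|u_j(x)|>r_j$, then near $x$ we have $u_j=\pm x_n$, and the other coordinates of $\Phi_j$ do not depend on $x_n$. In particular, $|x_n|<1$ implies $|u_j(x)|\le r_j$.

(ii) The singular values of $\Phi_j'$ lie in $[1-\varepsilon/4,1+\varepsilon/4]$.

(iii) Let $1\le k\le n$. On the set where $|x_i|<1$ for all $i\ge k$, the vector $\Phi_j(x)-x$ is supported in $[1,k]$ and depends only on $x_1,\dots,x_k$. It is zero if $k=1$.

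These statements are clear for $j=0$. Assume them for $j$.

If $|u_{j+1}|>r_{j+1}$, then $|(u,v)|>r_{j+1}/2$, since $|\phi(w)|\le2|w|$. Nearby, the pair is therefore replaced by $(-v,u)$. Hence $|v|>r_j$, and (i) for $x''$ gives (i) for $j+1$.

For (ii), note that at a point as in (i), the matrix $\Phi_j'$ has the form $1\oplus B$, up to signs and permutations of rows and columns. There are three cases.

- If $|u|,|v|\le r_j$, then $\phi'=I$.
- If $|u|,|v|>r_j$, the new singular values are those of $\phi'\oplus B'\oplus B''$, where $B'$ and $B''$ come from the two halves.
- If exactly one is large, say $|u|>r_j\ge|v|$, then Lemma 5.1(c) gives $\phi'=O\operatorname{diag}(d,1)$, with $O$ orthogonal and $d$ a singular value of $\phi'$. The new singular values are those of $d\oplus B'\oplus\Phi_j'(x'')$.

In each case (ii) persists, so the distortion does not accumulate.

For (iii), first let $k\le n$. Then $\Phi_j(x'')=x''$, $|v|<1$ and $|u|\le r_j$, so the planar step changes nothing. If $k>n$, apply (iii) to $x''$ and note that the planar step affects only coordinates 1 and $n+1\le k$. This completes the induction.

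By the chain rule, the Lipschitz constants $K_j$ of $\Phi_j'$ satisfy $K_0=0$ and $K_{j+1}\le2K_j+4$. Hence $K_j\le4\cdot2^j$.

**Step 2.** *The lower bound.*

Let $j\ge1$ and $2N=2^j$. On $\ell^2$ or Euclidean $\mathbb R^M$, put $Qx=(x_{i_1},\dots,x_{i_{2N}})$ and

$$F_{\mathbf i}(x)=x+Q^*\big(\Phi_j(Qx)-Qx\big)-2r_je_1.$$

Here we call $x$ quiet on $W$ if $|x_i|<1$ for all $i\in W$. Property (iii) gives ($\mathcal Q1$). Condition ($\mathcal Q2$) holds on $\ell^2$, and on a ball of radius $R$ in $\mathbb R^M$ with any $m_0\ge R^2$.

By (i), the points described in Lemma 2.6 satisfy $\|F_{\mathbf i}(x)\|\ge r_j=\|F_{\mathbf i}(0)\|/2$. By (ii), the condition number is at most $(1+\varepsilon/4)/(1-\varepsilon/4)<1+\varepsilon$. Thus (2.4) shows that more than $2^{j-1}$ points are needed whenever $h\ge C_\nu(2\Lambda)^j$, for a suitable $C_\nu$. Since $\log(2\Lambda)=O(1/\varepsilon)$, the largest such $j$ gives the lower bound. If there is no such $j$, the bound is trivial.

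By Dvoretzky's theorem (see [5]), every infinite-dimensional Banach space contains Euclidean $\mathbb R^M$ with distortion arbitrarily close to 1. This gives the assertion about $N_X^*$.

**Step 3.** *Long extrapolation.*

Let $F\in\mathcal F_{\ell^2}(1+\varepsilon,h)$, and let $\Psi$ be given by Lemma 2.1. On $B_{20}(0)$ we have

$$\|x-y\|\le\|F(x)-F(y)\|\le(1+\varepsilon)\|x-y\|.$$

We use a midpoint estimate of the kind introduced by John [11]. Fix $x$ with $\|x\|\le2$ and put $U(w)=F(x+w)-F(x)$. By polarization,

$$|\langle U(w),U(w')\rangle-\langle w,w'\rangle|\le2.1\,\varepsilon(\|w\|^2+\|w'\|^2)\quad\text{for }\|w\|,\|w'\|\le2.$$

For $\|v\|\le1$ and a unit vector $e$, the vector $w'=\Psi(F(x)+\|v\|e)-x$ satisfies $U(w')=\|v\|e$ and $\|w'\|\le\|v\|$. Taking $w=2v$ and $w=v$, and maximizing over $e$, we get $\|U(2v)-2U(v)\|\le20\varepsilon\|v\|$.

Put $m=\lfloor1/(50\varepsilon)\rfloor\ge1/(100\varepsilon)$. Summation over $m$ doublings yields

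$$\|U(2^mv)-2^mU(v)\|\le\tfrac15\,2^m\|v\|\quad\text{whenever }2^m\|v\|\le2. \tag{5.1}$$

**Step 4.** *The upper bound.*

Put $\sigma=4^{-1/\nu}/h$. Let $x\in B_{20}(0)$ and $y$ satisfy $\|y\|+s\le1$, where $s=\|F(x)-y\|$. This forces $\|x\|\le2$. We define a procedure $S'(x,y)$ that returns a point of $B_{20}(0)$ with residual at most $s/4$.

If $s\le\sigma$, one Newton step suffices. Otherwise perform the following twice:

$$u=S'\big(x,\,F(x)+2^{-m}(y-F(x))\big),\qquad x\leftarrow x+2^m(u-x).$$

In the first pass, the subcall satisfies the same requirement and has initial residual $2^{-m}s$. By induction, $v=u-x$ satisfies $\|2^mU(v)-(y-F(x))\|\le s/4$, whence $2^m\|v\|\le5s/4$. The new point lies in $B_{20}(0)$, and by (5.1) its residual is at most $s/4+s/4$. The second pass halves the residual again.

For $s\ge\sigma$, the recursion is binary and has depth at most $\lceil m^{-1}\log_2(s/\sigma)\rceil$. It therefore uses $O((s/\sigma)^{1/m})$ points. Start from $x=0$ and repeat $S'(\cdot,0)$ until the residual is at most $\sigma$. The total cost is

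$$O\Big(\sigma^{-1/m}\sum_{l\ge0}4^{-l/m}\Big)=O(m\sigma^{-1/m}),$$

which is the stated bound. □

**Corollary 5.3.** *If $X$ is infinite-dimensional and superreflexive and $\kappa>1$, there are $0<\alpha_1\le\alpha_2<1$ and $c,C>0$ such that*

$$ch^{\alpha_1}\le N_X^*(\kappa,h)\le Ch^{\alpha_2}\quad\text{for all }h\ge1.$$

We have not determined the best exponent for a given $\kappa$. Nor do we know whether the passage to subspaces in Theorem 4.2(a) can be avoided for every space that is not superreflexive.

We close with an equation that satisfies the hypotheses of Theorem 3.1 for arbitrarily large data.

**Example 5.4.** Let $X=Y=D$ be the complex sequence space $\ell^2$, regarded as a real Hilbert space. For $y\in X$, put

$$F(x)_k=x_k\exp\big(\tfrac i2\log(1+|x_k|^2)\big)-y_k,\qquad G(x)_k=\tfrac1{10}|x_{k+1}|.$$

In each coordinate plane, $F'_x$ is a rotation composed with a shear of size $|x_k|^2/(1+|x_k|^2)<1$. Hence $\|F'_x\|\le2$ and $\|(F'_x)^{-1}\|\le2$. The coordinate map has a bounded second derivative, so ($\mathcal C3$) holds with $\omega(t)=Kt$ for some $K>0$.

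We have $F'_0=I$, whereas $F'_x$ has the eigenvalue $-1$ when $|x_1|^2=e^{2\pi}-1$. Thus the convex combination in (1.3), with $A=F'$ and $\lambda=1/2$, can be singular. Nevertheless, Theorem 3.1 applies at $x_0=0$ for every $y$, with

$$A=F',\quad p=2,\quad\gamma=1,\quad\beta=2,\quad l_1=0,\quad l_2=\tfrac1{10},\quad L=2.1,\quad r=\tfrac3{20K},\quad q=\tfrac12$$

and $\eta=\max\{\|y\|,\sigma\}$. The procedure uses $O(1+\|y\|^{1-\delta})$ evaluations, with $\delta>0$ independent of $y$. After that, each step (3.1) at least halves the residual.

## References

[1] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, 1990.

[2] I. K. Argyros and S. Hilout, *Improved generalized differentiability conditions for Newton-like methods*, J. Complexity **26** (2010), 316–333.

[3] R. G. Bartle, *Newton's method in Banach spaces*, Proc. Amer. Math. Soc. **6** (1955), 827–831.

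[4] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. **9** (1999), 1092–1127.

[5] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc., 2000.

[6] J. Bourgain, *The metrical interpretation of superreflexivity in Banach spaces*, Israel J. Math. **56** (1986), 222–230.

[7] A. Brunel and L. Sucheston, *On J-convexity and some ergodic super-properties of Banach spaces*, Trans. Amer. Math. Soc. **204** (1975), 79–90.

[8] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[9] R. C. James, *Uniformly non-square Banach spaces*, Ann. of Math. **80** (1964), 542–550.

[10] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

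[11] F. John, *On quasi-isometric mappings, I*, Comm. Pure Appl. Math. **21** (1968), 77–110.

[12] E. Matoušková, *Almost isometries of balls*, J. Funct. Anal. **190** (2002), 507–525.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Yu. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw. **22** (2007), 469–483.

[15] M. I. Ostrovskii and B. Randrianantoanina, *A new approach to low-distortion embeddings of finite metric spaces into non-superreflexive Banach spaces*, J. Funct. Anal. **273** (2017), 598–651.

[16] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[17] J. W. Pitman, *One-dimensional Brownian motion and the three-dimensional Bessel process*, Adv. Appl. Probab. **7** (1975), 511–526.

[18] B. Polyak and A. Tremba, *New versions of Newton method: step-size choice, convergence domain and under-determined equations*, Optim. Methods Softw. **35** (2020), 1272–1303.

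[19] D. R. Sahu, K. K. Singh and X. Zhao, *On the convergence analysis of a Newton-like method under weak smoothness assumptions*, J. Nonlinear Convex Anal. **16** (2015), 1425–1437.

[20] N. Srebro, K. Sridharan and A. Tewari, *On the universality of online mirror descent*, Advances in Neural Information Processing Systems **24**, 2011.

[21] D. Takahashi and J. Satsuma, *A soliton cellular automaton*, J. Phys. Soc. Japan **59** (1990), 3514–3519.

[22] V. A. Vijesh and P. V. Subrahmanyam, *A Newton-like method and its application*, J. Math. Anal. Appl. **339** (2008), 1231–1242.

[23] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
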